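\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\op}[1]{\mathsf{#1}}

\title{Lock-Free Universality up to Twice the Consensus Number\\ for Deterministic Readable Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Herlihy's universality theorem says that $m$ agents who can solve consensus can implement any shared object. It gives no guarantee once the agents outnumber the consensus number of their primitives.

We show that universality extends further for deterministic objects whose state can be read. Every such object of consensus number at most $m$ has a lock-free linearizable implementation for $2m$ agents, from registers and $m$-agent consensus. If $2$-set agreement is also available, the implementation works for any finite number of agents. In particular, for up to $2m$ agents, all deterministic readable objects of consensus number $m$ solve exactly the same tasks wait-free. The construction is based on the higher-dimensional connectivity that underlies \emph{common distributed knowledge}.

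The bound $2m$ is optimal for every $m$. For every $m\ge2$, the theorem also becomes false if lock-freedom is replaced by wait-freedom, or if readability is dropped.
\end{abstract}

\section{Introduction}

The standard measure of the power of a shared object is its \emph{consensus number}: the largest number of asynchronous, crash-prone agents that can reach consensus using copies of the object and read/write registers. The measure is justified by Herlihy's universality theorem~\cite{Herlihy91}. In a system of $m$ agents, an object of consensus number $m$ can implement every other object. This paper studies what the consensus number tells us about larger systems.

\paragraph*{From consensus numbers to universality}

One might hope that $m$-agent consensus implements every object of consensus number $m$, for any number of agents. Afek, Weisberger and Weisman~\cite{AWW93} proved this for a class of familiar objects of consensus number $2$, including test-and-set, swap and fetch-and-add.

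In general the hope is false. For each $m\ge2$, Afek, Ellen and Gafni~\cite{AEG16} found a deterministic object of consensus number $m$ that is stronger than $m$-agent consensus in a system of $2m+1$ agents. Daian, Losa, Afek and Gafni~\cite{DLAG18} found such objects at level $1$. Chan, Hadzilacos and Toueg~\cite{CHT17,CHT18} showed that even the ability to solve $k$-set agreement, for all $k$, does not determine which objects can be implemented wait-free.

We consider the class of deterministic \emph{readable} objects, which have an operation returning their state. Their other operations are arbitrary. Ruppert~\cite{Ruppert00} characterized their consensus numbers, and proved that combining them never raises the consensus number. His characterization is the only property of these objects that our construction needs.

\paragraph*{A classic example: the window register}

A window register of size two remembers the last two values written to it. Its consensus number is $2$~\cite{MPR18}. Suppose that three agents $a,b,c$ try to implement it from two-agent consensus.

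If $a$ and $b$ write concurrently, the orders $ab$ and $ba$ leave different states. These two agents can choose an order by consensus, but $c$ can neither take part nor wait for the result. The object itself, however, leaves some room. If all three agents write, the histories $abc$ and $bc$ leave the same state. Neither $c$ nor any later caller can tell whether $a$ went first or has yet to move.

An implementation can therefore leave the order of some operations unsettled, as long as the possible orders agree on every response already given. The difficulty is to keep this uncertainty under control while new operations arrive.

\paragraph*{Distributed knowledge}

Goubault, Ledent and Rajsbaum~\cite{GLR26} study the majority consensus task of~\cite{AFPR25}, for three agents, using common distributed knowledge~\cite{BS20}. In a simplicial model, this operator follows chains of worlds in which consecutive worlds share a face of prescribed size. They show that immediate snapshots preserve connectivity through edges, so the task is unsolvable, whereas two rounds of test-and-set solve it. They ask what happens with more agents, and how far the technique extends.

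With readable objects of consensus number $m$, the relevant chains are those in which consecutive worlds differ in at most $m$ vertices. We use them first as an obstruction, as in~\cite{GLR26}, and then as the basis of an algorithm. Using $2$-set agreement, the agents reduce their candidate histories to two. They then converge on a chain between those two. At the point where they stop, at most $m$ operations are in doubt. Either some other operation can return, or few enough agents are active to use consensus. The bound $2m$ appears because two groups of $m$ agents can solve $2$-set agreement.

\paragraph*{Contributions}

Throughout, $m\ge1$ is finite, object types are deterministic, and any agent may invoke any operation of a type. Registers are free, and we do not bound memory or local computation.

Our main result is Theorem~\ref{thm:main}: \emph{every readable type of consensus number at most $m$ has a lock-free linearizable implementation for $2m$ agents from $m$-agent consensus.} With $2$-set agreement in addition, the same holds for any finite number of agents. Hence readable types of consensus number $m$ all solve the same wait-free tasks for up to $2m$ agents (Corollary~\ref{cor:tasks}). For instance, among four agents, every readable type of consensus number $2$ solves exactly the same tasks as test-and-set. We know of no earlier universal construction for this whole class with more than $m$ agents.

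We then show that the three restrictions in the theorem are necessary.
\begin{itemize}
\item For every $m\ge1$, some readable type of consensus number $m$ solves $2$-set agreement among $2m+1$ agents, which $m$-agent consensus cannot do (Theorem~\ref{thm:sharp}).
\item For every $m\ge2$, some readable type of consensus number $m$ has no wait-free implementation from $m$-agent consensus, even for $m+1$ agents (Theorem~\ref{thm:waitfree}).
\item For every $m\ge2$, some non-readable type of consensus number $m$ solves a task for $m+2$ agents that readable types of consensus number at most $m$ cannot solve (Theorem~\ref{thm:unreadable}).
\end{itemize}
Along the way, we show that readable types of consensus number $m$ solve majority consensus among $n$ agents exactly when $n<2m$ (Proposition~\ref{prop:majority}).

Several ingredients of the algorithm come from earlier work. Convergence along a path of outputs goes back to Biran, Moran and Zaks~\cite{BMZ90}. Protecting the values that may already have been decided is part of the convergence algorithm of Borowsky and Gafni~\cite{BG97}. Gafni and Guerraoui~\cite{GG11} combine rounds of set agreement and adopt-commit to run several state machines, at least one of which makes progress. Our agents must make progress on one prescribed object.

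\paragraph*{Organization of the paper}

Section~\ref{sec:background} describes the model and the known results we use. Section~\ref{sec:knowledge} develops the connectivity properties of readable objects. Section~\ref{sec:construction} gives the universal construction, and Section~\ref{sec:limits} gives the three counterexamples. Section~\ref{sec:conclusion} lists open questions.

\section{Background}\label{sec:background}

We first fix the model of computation, and then recall the tools that we take from the literature.

\subsection{Shared objects and tasks}

There are $n$ deterministic agents. In one step, an agent applies an atomic operation to a shared object and updates its local state. Steps are interleaved arbitrarily, and an agent may stop at any time. A \emph{configuration} consists of the states of all agents and objects. An algorithm may use infinitely many objects, with initial states of its choice, and may always use registers.

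\begin{definition}
A \emph{type} consists of a set of states, a set of operations, and a function assigning to each state and operation a new state and a response. It is \emph{readable} if it has an operation $\op{read}$ that returns the state and leaves it unchanged.
\end{definition}

A \emph{call} is one invocation of an operation, tagged so that different calls are distinct. A \emph{history} is a finite sequence of distinct calls. Given an initial state, a history determines a final state and a response for each of its calls.

An implementation of an object is \emph{linearizable}~\cite{HW90} if every finite execution has a history with the following properties. It contains all returned calls and possibly some pending ones. It gives the returned calls their actual responses. Finally, if $p$ returned before $p'$ was invoked and both occur in it, then $p$ precedes $p'$. All our implementations are required to be linearizable. An implementation is \emph{lock-free} if infinitely many calls return in every infinite execution. It is \emph{wait-free} if no call takes infinitely many steps.

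A \emph{task} specifies, for each assignment of inputs to a set of participants, which partial assignments of outputs to them are allowed. An allowed assignment remains allowed if outputs are removed or participants are added. An algorithm \emph{solves} the task if no agent takes infinitely many steps without deciding, and the decisions made at any time are allowed for the agents that have started. Thus solvability always means wait-free solvability. An agent stops when it decides.

In \emph{$k$-set agreement}, each decision is the input of a participant, and at most $k$ values are decided. \emph{Consensus} is the case $k=1$, and its binary and multivalued forms are equivalent. The \emph{consensus number} of a family of types is the largest number of agents for which objects of these types solve consensus, or $\infty$ if there is no largest. A register is a readable type of consensus number $1$.

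An \emph{$m$-consensus object} solves one instance of consensus for a fixed set of at most $m$ agents, and only those agents can access it. Any family of consensus number at least $m$ implements such objects.

\subsection{Known tools}

The following two problems can be solved with registers, for any number of agents.
\begin{itemize}
\item \emph{Adopt-commit}~\cite{Gafni98}. Each agent proposes a value and obtains a proposed value, which it either adopts or commits. If some agent commits $v$, then every agent obtains $v$. An agent commits if only one value has been proposed by the time it finishes.
\item \emph{Approximate agreement on $\{0,\dots,L\}$} (round down the outputs of the real-valued version~\cite{ALS94}). Inputs are $0$ or $L$. Outputs are integers in $\{0,\dots,L\}$ that differ by at most $1$. If all inputs are equal, every output equals that input.
\end{itemize}

We also use the fact that $m$-consensus objects cannot solve $2$-set agreement among $2m+1$ agents. This is a case of the set consensus partition theorem; see~\cite[Theorem~1]{DFGK16} for a proof and its history.

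Finally, we need Ruppert's theorem that an $(m+1)$-discerning readable type solves consensus among $m+1$ agents. We state its contrapositive.

\begin{lemma}[Ruppert~\cite{Ruppert00}]\label{lem:ruppert}
Let $q$ be a state of a readable type of consensus number at most $m$. Let $P$ be a set of $m+1$ calls, partitioned into two non-empty teams. There are a call $x\in P$ and two histories $\alpha,\beta$ of calls from $P$, both containing $x$, such that:
\begin{enumerate}
\item the first calls of $\alpha$ and $\beta$ belong to different teams;
\item starting from $q$, the two histories lead to the same state and give $x$ the same response.
\end{enumerate}
\end{lemma}

The histories $\alpha$ and $\beta$ need not contain the same calls. For the window register, we saw the pair $abc$ and $bc$.

\section{Distributed knowledge and readable objects}\label{sec:knowledge}

In a simplicial model, a world is a simplex whose vertices are local views. Let $\mathcal G$ be a family of groups of agents. Common distributed knowledge $CD_{\mathcal G}\,\varphi$ holds at a world when $\varphi$ holds along every chain from that world in which consecutive worlds share the vertices of some group in $\mathcal G$. We are interested in the groups that omit $m$ members. We study these chains first for executions of an algorithm, then for histories of an object.

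\subsection{An obstruction for tasks}

Given a set $G$ of agents, a \emph{$G$-completion} of a configuration is a configuration reached from it by steps of $G$, in which all agents of $G$ have decided. The next lemma is proved by the usual valency argument~\cite{FLP85,Herlihy91}.

\begin{lemma}\label{lem:confusion}
Consider an algorithm that solves a task using readable types of consensus number at most $m$. Suppose the $G$-completions of a reachable configuration $C$ are colored $0$ or $1$, and both colors occur. Then there are $B\subseteq G$ with $|B|\le m$, and configurations $C_0,C_1$ reached from $C$ by steps of $G$, such that:
\begin{enumerate}
\item $C_0$ and $C_1$ differ at most in the local states of agents in $B$;
\item all agents in $G\setminus B$ have decided in them;
\item $C_i$ has a $G$-completion of color $i$, for $i=0,1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take steps of $G$ for as long as both colors can be kept reachable. By wait-freedom, this ends at a configuration $C'$ from which both colors are reachable, but every next step of $G$ determines the color. If at most $m$ agents of $G$ are undecided, let $B$ consist of them and take $C_0=C_1=C'$.

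Otherwise choose a set $P$ of $m+1$ undecided agents of $G$ whose next steps do not all determine the same color. Divide $P$ into teams by color. Steps on different objects commute, so agents on opposite teams are about to access the same object. Hence all of $P$ is about to access one object.

Take $\alpha,\beta,x$ from Lemma~\ref{lem:ruppert} and put $B=P\setminus\{x\}$. The configurations $C'\alpha$ and $C'\beta$ determine different colors and differ only in local states of $B$. From both, run the agents of $G\setminus B$ one after another until they decide.
\end{proof}

In \emph{majority consensus} for $n$ agents, inputs and outputs are bits, and every output must be the input of a participant. The complete output must consist only of $1$'s, or contain more than $n/2$ zeros.

\begin{proposition}\label{prop:majority}
A family of readable types of consensus number $m$ solves majority consensus for $n$ agents if and only if $n<2m$.
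\end{proposition}

\begin{proof}
Suppose $n\ge2m$ and an algorithm exists. Color a complete execution by whether all outputs are $1$. Outputs of different colors differ in more than $m$ places. By Lemma~\ref{lem:confusion}, the color therefore depends only on the inputs. Changing the input of one agent does not change the color: let the other agents finish first, so that the two outputs differ in at most one place. Thus the all-$0$ and all-$1$ inputs have the same color, contradicting validity.

Suppose $n<2m$, and fix a set $B$ of $\min(m,n)>n/2$ agents. Everyone runs adopt-commit. Agents outside $B$ decide the value they obtain. Agents in $B$ decide by consensus, proposing $1$ if they committed $1$, and $0$ otherwise. If $B$ decides $1$, so does everyone else. If $B$ decides $0$, there is a majority of zeros. Equal inputs give that same output.
\end{proof}

The obstruction here is the formula $CD_{\mathcal G}(\neg\mathrm{all}_1)$ of~\cite{GLR26}, where $\mathrm{all}_1$ says that all inputs are $1$, and $\mathcal G$ now consists of the groups of $n-m$ agents.

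\subsection{A simplicial model of histories}

Until the end of Section~\ref{sec:construction}, fix a readable type of consensus number at most $m$ and an initial state. We build a model with one vertex per call in each world. A vertex records the response of the call, together with a set of calls that are permitted to precede it. This set will enforce the real-time order.

\begin{definition}
A \emph{world} $w$ consists of a history $h$, whose set of calls is written $\supp w$, and a \emph{view} $V(p)\subseteq\supp w$ for each call $p$ of $h$. The view $V(p)$ must contain $p$ and all calls preceding $p$ in $h$. The \emph{label} of $p$ in $w$ is the pair formed by its response in $h$ and its view.

A world $u$ \emph{extends} $w$ if the history of $w$ is a prefix of that of $u$, and the calls of $w$ have the same views in both.
\end{definition}

Extension is transitive and preserves labels. Every world can be extended to any larger finite support, by appending the new calls and giving them the whole support as their view.

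Sharing a large face is not enough for an implementation, since the two worlds must also accommodate future calls. We add a condition on the state of the object.

\begin{definition}
Let $w,w'$ have the same support $S$, and let $B\subseteq S$ with $|B|\le m$. We write $w\sim_B w'$ if:
\begin{enumerate}
\item every call in $S\setminus B$ has the same label in $w$ and $w'$;
\item the two histories have prefixes $g$ and $g'$, each containing $S\setminus B$, that lead to the same state.
\end{enumerate}
For any $F\subseteq S$, let $\approx_F$ be the equivalence relation generated by the relations $\sim_B$ with $B\subseteq F$ and $|B|\le m$.
\end{definition}

The subscript lists the calls whose labels may change. In particular, $w\approx_F w'$ implies that all labels outside $F$ agree.

\begin{example}
For the window register, let $a,b$ be writes of different values and let $c$ be a read. Give all three calls the view $\{a,b,c\}$. The worlds $abc$ and $bac$ are not related by $\sim_{\{a,b\}}$, because the read distinguishes them. They are nevertheless connected:
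\[
abc\ \sim_{\{b,c\}}\ acb\ \sim_{\{c\}}\ cab\ \sim_{\{a,b\}}\ cba\ \sim_{\{c\}}\ bca\ \sim_{\{a,c\}}\ bac .
\]
\end{example}

Such a chain exists for every reordering of a suffix, whatever its length.

\begin{lemma}[Reordering]\label{lem:reorder}
Let $w,w'$ have support $S$ and the same labels outside $F\subseteq S$. If their histories have a common prefix containing $S\setminus F$, then $w\approx_F w'$.
\end{lemma}

\begin{proof}
Replacing the view of one call $p$ by $S$ is a step $\sim_{\{p\}}$, witnessed by the whole history. We may therefore assume that all calls in $F$ have view $S$ in both worlds. The two worlds now have the same views, which we keep fixed.

Let $g$ be the common prefix and $R\subseteq F$ the set of remaining calls. Every ordering $\pi$ of $R$ gives a world $g\pi$. We show by induction on $|R|$ that all these worlds are $\approx_F$-equivalent. If $|R|\le m$, any two are related by $\sim_R$, as witnessed by $g$.

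Suppose $|R|>m$. By induction, applied to the prefixes $gp$ for $p\in R$, the class of $g\pi$ depends only on the first call of $\pi$. Suppose two first calls give different classes. Choose $P\subseteq R$ of size $m+1$ containing both. Let one team consist of the calls in $P$ that give the first class, and the other team of the rest.

Apply Lemma~\ref{lem:ruppert} at the state reached by $g$, obtaining $\alpha,\beta,x$. Let $\nu$ be an ordering of $R\setminus P$. The histories $g\alpha\nu$ and $g\beta\nu$ lead to the same state. Both contain all calls of $S$ outside $B=P\setminus\{x\}$, and give them the same responses. Complete each history by appending its missing calls. The resulting worlds are related by $\sim_B$, although their first calls after $g$ belong to different teams. This is a contradiction.
\end{proof}

The next lemma is the key to handling new calls. They may lengthen a chain, but they do not disturb the labels it preserves, and each step still changes at most $m$ labels.

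\begin{lemma}[Extension]\label{lem:extend}
Suppose $w\approx_F w'$, with support $S$. Let $u,u'$ extend $w,w'$ respectively, with the same support $S\cup N$, where $N\cap S=\emptyset$. Then $u\approx_{F\cup N}u'$.
\end{lemma}

\begin{proof}
We can extend every intermediate world of a chain from $w$ to $w'$. So it suffices to treat a single step $w\sim_B w'$ with $B\subseteq F$. This includes $w=w'$, with $B=\emptyset$.

Write the histories of $w,w'$ as $g\pi$ and $g'\pi'$, where $g,g'$ witness the step. All calls of $\pi$ and $\pi'$ lie in $B$. Let $\nu$ be an ordering of $N$, and define worlds $y,y'$ with histories
\[
g\nu\pi \qquad\text{and}\qquad g'\nu\pi' .
\]
In both, calls in $B\cup N$ have view $S\cup N$, and the other calls keep their views.

Since $g$ and $g'$ lead to the same state, the prefixes $g\nu$ and $g'\nu$ witness $y\sim_B y'$. Lemma~\ref{lem:reorder}, applied to the prefix $g$, gives $u\approx_{B\cup N}y$. Applied to $g'$, it gives $y'\approx_{B\cup N}u'$.
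\end{proof}

\section{Implementing readable objects}\label{sec:construction}

We now turn these chains into an algorithm. We describe the data held by the agents, then their code, and then prove it correct.

\subsection{Estimates and routes}

An agent cannot know exactly which calls have returned. It keeps a set of \emph{locked} calls, whose labels it treats as possibly final.

\begin{definition}
An \emph{estimate} is a pair $(w,K)$, where $w$ is a world and $K\subseteq\supp w$ is the set of locked calls. Two estimates $(w,K)$ and $(w',K')$ are \emph{compatible} if $w,w'$ have extensions $u,u'$ with support $S=\supp w\cup\supp w'$ such that
\[
u\approx_{S\setminus(K\cap K')}u' .
\]
\end{definition}

Every estimate is compatible with itself. Compatible estimates give the same label to any call locked in both.

\begin{lemma}\label{lem:compatible}
Two compatible estimates remain compatible if their worlds are extended and their locked sets are left unchanged.
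\end{lemma}

\begin{proof}
Use the notation of the definition. Let $S^+$ be the union of the new supports, and extend the two new worlds to worlds $z,z'$ with support $S^+$. Also extend $u,u'$ to worlds $y,y'$ with support $S^+$. Put $F=S^+\setminus(K\cap K')$. Lemma~\ref{lem:extend} gives $y\approx_F y'$. Since $z$ and $y$ both extend $w$, and $K\cap K'\subseteq\supp w$, it also gives $z\approx_F y$. Likewise $y'\approx_F z'$.
\end{proof}

\begin{lemma}[Routes]\label{lem:route}
For compatible estimates $(w,K)$ and $(w',K')$, there is a sequence of estimates $(w_0,K_0),\dots,(w_L,K_L)$, called a \emph{route}, such that:
\begin{enumerate}
\item its endpoints are $(w,\supp w)$ and $(w',\supp w')$, and $K_0\subseteq K_1$, $K_L\subseteq K_{L-1}$;
\item consecutive entries are compatible;
\item every call in $K\cap K'$ is locked in every entry, with the label it has in $w$ and $w'$;
\item in any block of at most four consecutive entries, all but at most $m$ calls of $\supp w\cap\supp w'$ are locked throughout the block.
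\end{enumerate}
\end{lemma}

\begin{proof}
Compatibility gives a chain $u_0\sim_{B_1}u_1\sim_{B_2}\cdots\sim_{B_k}u_k$ with support $S$. Here $u_0$ extends $w$, $u_k$ extends $w'$, and each $B_i$ is disjoint from $K\cap K'$. Write $[u_i]$ for three consecutive copies of $(u_i,S)$, and take
\[
\begin{gathered}
(w,\supp w),\ [u_0],\ (u_0,S\setminus B_1),\ (u_1,S\setminus B_1),\ [u_1],\ \dots\\
\dots,\ (u_{k-1},S\setminus B_k),\ (u_k,S\setminus B_k),\ [u_k],\ (w',\supp w').
\end{gathered}
\]
Properties 1 and 3 hold by construction. In consecutive entries, either one world extends the other, or the worlds are related by $\sim_{B_i}$ and $B_i$ is unlocked. This gives property~2. Entries that unlock $B_i$ and $B_{i+1}$ are separated by three entries, which gives property~4.
\end{proof}

Fix one route for each unordered pair of distinct compatible estimates. Each member of the pair then has an associated endpoint, $0$ or $L$. There are only finitely many worlds with a given support, so a route can be found by exhaustive search.

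\subsection{The algorithm}

Each agent keeps a round number $r$, initially $0$, and an estimate $e=(w,K)$, initially the empty world with no locks. Both persist from one call to the next. Each agent also has a register listing the calls it has announced.

Every round has its own shared objects. These are an $m$-consensus object for each set of $\min(m,n)$ agents, a register for each agent, and one instance each of $2$-set agreement, adopt-commit and approximate agreement. The consensus objects are placed in a fixed order.

\begin{center}
\begin{minipage}{0.93\textwidth}
\hrule\smallskip
\textbf{Universal construction: code for a call $c$}
\smallskip\hrule\smallskip
Announce $c$. Then repeatedly increment $r$ and execute the following round.
\begin{enumerate}
\item Read all announcements. Extend $w$ by the calls read that it does not yet contain.
\item Visit, in order, the consensus objects of round $r$ that you can access. At each one, propose $e$ and replace $e$ by the result.
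\item Propose $e$ to $2$-set agreement and replace $e$ by the result.
\item Write $e$ to your register of round $r$. Propose $e$ to adopt-commit and replace $e$ by the value obtained.
\item If you committed $e=(w,K)$, set $e:=(w,\supp w)$ and $D:=\supp w$.

Otherwise, read the registers of round $r$ and take the route for the two estimates found there. Run approximate agreement, starting from the endpoint associated with $e$. On output $j$, set
\[
e:=(w_j,K_j),\qquad D:=K_{j-1}\cap K_j\cap K_{j+1},
\]
omitting indices outside $\{0,\dots,L\}$.
\item If $c\in D$, return the response of $c$ in the world of $e$.
\end{enumerate}
\smallskip\hrule
\end{minipage}
\end{center}

At most two estimates leave line~3 in any round. An agent fails to commit only if both have been proposed to adopt-commit, and hence written. It therefore finds exactly these two estimates in line~5. Lemma~\ref{lem:invariant} will show that they are compatible.

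If at most $m$ agents enter a round, they all leave line~2 with the same estimate. Indeed, one of the consensus objects is accessible to all of them. They obtain the same value there, and only this value is proposed to the later objects.

\subsection{Correctness}

Fix an execution. The \emph{final label} of a returned call is its label in the world held by its agent when it returns. Agents may be in very different rounds at the same time. The following invariant concerns all agents that ever finish a given round.

\begin{lemma}\label{lem:invariant}
For every $r\ge0$, the routes needed up to round $r$ exist, and:
\begin{enumerate}
\item the estimates with which agents finish round $r$ are pairwise compatible;
\item each call that returns in a round numbered at most $r$ is locked, with its final label, in all these estimates.
\end{enumerate}
\end{lemma}

\begin{proof}
The statement holds for the initial estimates, with $r=0$. Assume it for $r-1$. By Lemma~\ref{lem:compatible}, the estimates after line~1 of round $r$ are pairwise compatible. They still lock all calls returned in earlier rounds, with their final labels. Lines~2--4 only select among these estimates.

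If a single estimate leaves line~3, every agent that finishes the round commits it and locks its whole support. Both claims follow.

Otherwise two compatible estimates leave line~3, so their route exists. Regard an agent that commits an estimate as being at the associated endpoint. By property~1 of routes, its values of $e$ and $D$ are those prescribed for that position.

The positions of the agents that finish the round differ by at most one. If nobody commits, this follows from approximate agreement. If somebody commits, every input to approximate agreement is that agent's endpoint, and so is every output.

Property~2 of routes now gives the first claim. Property~3 gives the second claim for calls returned in earlier rounds. Suppose a call returns in round $r$, at position $j$. By the definition of $D$, it is locked at every position within distance one of $j$. Compatibility shows that it has the same label at all these positions.
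\end{proof}

\begin{theorem}[Universality]\label{thm:main}
Let $T$ be a deterministic readable type of consensus number at most $m$.
\begin{enumerate}
\item For every $n$, there is a lock-free linearizable implementation of $T$ for $n$ agents from registers, $m$-consensus objects and $n$-agent $2$-set agreement.
\item For $n\le2m$, registers and $m$-consensus objects suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Linearizability.} Every world held by an agent contains only calls that have already been announced. This holds because new calls enter only in line~1, and a route uses only the calls of its two estimates.

Consider a finite execution. If no call has returned, the empty history linearizes it. Otherwise, choose a call that returns in the highest-numbered round. Let $w$ be the world held by its agent on returning, and $h$ its history. By Lemma~\ref{lem:invariant}, $w$ contains every returned call with its final label. In particular, $h$ gives the correct responses.

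Suppose $p$ returned before $p'$ was invoked, and both occur in $h$. The view in the final label of $p$ contains only calls announced before $p$ returned, so it omits $p'$. This is also the view of $p$ in $w$, which contains all predecessors of $p$ in $h$. Hence $p$ precedes $p'$.

\emph{Lock-freedom.} Suppose an infinite execution has only finitely many returns. Let $A\neq\emptyset$ be the set of agents that take infinitely many steps. Each is eventually inside a call that never returns. Let $P$ be the set of these calls.

Choose a time after the last return, the last announcement, and the last step of any agent outside $A$. Let $r$ exceed every round number reached by then. Only agents of $A$ enter round $r$. They all finish it, since each round consists of finitely many wait-free procedures. Every estimate produced by line~1 of this round contains $P$ in its support.

If a single estimate leaves line~3, all agents of $A$ commit it and return. This is the case whenever $|A|\le m$, by line~2. Otherwise $|P|=|A|>m$, and the agents finish at positions in some set $\{j,j+1\}$ on a route. By property~4 of routes, some call in $P$ is locked at all existing positions from $j-1$ to $j+2$. Its agent returns. In both cases we have a contradiction.

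This proves the first statement. For the second, divide the agents into at most two groups of size at most $m$. Running consensus within each group solves $2$-set agreement.
\end{proof}

For tasks, the difference between the two progress conditions disappears.

\begin{lemma}\label{lem:substitute}
Suppose an algorithm solves a task using objects of deterministic types. It still solves the task if these objects are replaced by lock-free implementations.
\end{lemma}

\begin{proof}
For fixed inputs, the executions of the original algorithm form a finitely branching tree with no infinite branch. By K\"onig's lemma their length is bounded. Linearizations of different objects can be combined~\cite{HW90}, so every finite execution of the new algorithm simulates an execution of the original. Its outputs are therefore allowed, and it makes a bounded number of calls. An infinite execution would spend infinitely many steps in one implemented object with only finitely many returns, contradicting lock-freedom.
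\end{proof}

\begin{corollary}\label{cor:tasks}
If $n\le2m$, every family of readable types of consensus number $m$ solves exactly the same $n$-agent tasks as $m$-consensus objects. For arbitrary $n$, two such families solve the same $n$-agent tasks provided both solve $2$-set agreement among $n$ agents.
\end{corollary}

\begin{proof}
Each family implements $m$-consensus objects, and each of its members has consensus number at most $m$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:substitute}.
\end{proof}

\section{Studying the limits of universality}\label{sec:limits}

We now examine the three restrictions in Theorem~\ref{thm:main}: the number of agents, the progress condition, and readability. Each counterexample needs an upper bound on its consensus number, so we begin with a common tool.

\subsection{Bounding the consensus number}

Recall Herlihy's valency argument~\cite{Herlihy91}. A binary consensus algorithm for $m+1$ agents, using deterministic types, has a \emph{critical configuration}. There, all agents are about to access the same object, which is not a register. The next step determines the decision, and both decisions are possible. This divides the agents into two non-empty teams.

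Given a state and a set $P$ of calls, say that $p,p'\in P$ are \emph{linked} if there are two orderings of $P$, beginning with $p$ and $p'$, that lead to the same state and give some call the same response. A type is \emph{$m$-linked} if this graph on $P$ is connected for every state and every set of $m+1$ calls.

\begin{lemma}\label{lem:linked}
The object accessed at a critical configuration for $m+1$ agents cannot be of an $m$-linked type. Hence a family of $m$-linked types has consensus number at most $m$.
\end{lemma}

\begin{proof}
Some two calls on opposite teams would be linked. After either of the corresponding orderings, the agent with the same response decides the same value when it runs alone.
\end{proof}

Two calls are linked whenever applying them in either order leads to the same state and gives one of them the same response. Thus a read is linked to every other call, and it suffices to check sets of \emph{updates}, that is, operations other than $\op{read}$.

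An $m$-linked type is also $(m+1)$-linked, since a link within a subset persists when the omitted call is appended. The \emph{product} of two readable types has pairs of states, the updates of both types, and a read of the whole pair. A product of $m$-linked types is $m$-linked, because updates to different components are linked.

Our examples have an absorbing \emph{dead} state. Unless stated otherwise, their updates return nothing. For instance, let $C_m$ have updates $\op{put}(0)$ and $\op{put}(1)$. Its state records the first bit and the number of updates, until the $(m+1)$-st update kills it. With a read, it solves consensus among $m$ agents. It is $m$-linked because any $m+1$ updates kill it. Taking the product with $C_m$ turns any $m$-linked readable type into one of consensus number exactly $m$.

\subsection{With one more agent}

The objects of~\cite{AEG16} show that universality fails for $2m+1$ agents if readability is not required. A readable counterexample has a further constraint: it cannot keep a permanent record of the first caller, since reading that record would solve consensus.

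\begin{theorem}\label{thm:sharp}
For every $m\ge1$, there is a readable type of consensus number $m$ that solves $2$-set agreement among $2m+1$ agents. It has no lock-free implementation for $2m+1$ agents from $m$-consensus objects. For $m\ge3$, the type can be chosen to solve $2$-set agreement among any number of agents.
\end{theorem}

\begin{proof}
The second assertion follows from the first, Lemma~\ref{lem:substitute}, and the impossibility recalled in Section~\ref{sec:background}. It suffices to construct $m$-linked readable types that solve the stated tasks.

\medskip\noindent\emph{The case $m=1$.}
We add a read to the write-and-read-next object of~\cite{DLAG18}. The state is three bits $b_i$, indexed by $\mathbb Z_3$ and initially $0$. Update $i$ sets $b_i$ to $1$ and returns $b_{i+1}$. Any two updates lead to the same state in either order, and at least one gets the same response. So the type is $1$-linked.

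Agent $i$ publishes its input and applies update $i$. It decides the input of agent $i+1$ on response $1$, and its own input otherwise. Only inputs of agents that have applied their update are decided. If all three do so, nobody decides the input of the last.

\medskip\noindent\emph{A common scheme for $m\ge2$.}
The updates are indexed by a set $I$, and repeating an index kills the object. A live state is either an \emph{open} sequence $(x_1,\dots,x_k)$ of distinct indices, initially empty, or a \emph{closed} pair $(v,U)$, where $U$ is the set of indices used. An update appends its index to an open sequence. A rule given below may then close the sequence, with a value $v\in\{x_1,x_2\}$. In a closed state, an update only adds its index to $U$.

Agent $i\in I$ publishes its input, applies update $i$, and reads. It decides the input of $x_1$ if the state is open, and the input of $v$ if it is closed. This solves $2$-set agreement.

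If a set of updates repeats an index, or includes one already used, all its orderings kill the object. From a closed or dead state, all orderings lead to the same state. So it remains to check distinct unused indices at an open state. For these, two orderings that close with the same value lead to the same state.

\medskip\noindent\emph{The case $m=2$.}
Take $I=\mathbb Z_5$. After $x_1,x_2$, write each remaining index as $x_1+\lambda(x_2-x_1)$, with $\lambda\in\{2,3,4\}$. The sequence closes according to the successive values of $\lambda$:
\[
\begin{array}{c|cccc}
\text{values of }\lambda & (2) & (4) & (3,2) & (3,4)\\ \hline
\text{closing value} & x_2 & x_1 & x_1 & x_2
\end{array}
\]
Let $P$ be a set of three unused indices. The open state then has length at most two.
\begin{itemize}
\item At the empty state, write $P=\{c-d,c,c+d\}$, as is possible for every three-element subset of $\mathbb Z_5$. The orderings $(c-d,c,c+d)$, $(c+d,c,c-d)$ and $(c,c+d,c-d)$ all close with value $c$.
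\item At $(x_1)$, let any member of $P$ go first. The other two either include $\lambda=4$, or have the values $3$ and $2$. In both cases they can close with value $x_1$.
\item At $(x_1,x_2)$, the index with $\lambda=3$ can lead to either value, so it is linked to both others.
\end{itemize}
Thus the type is $2$-linked.

\medskip\noindent\emph{The case $m\ge3$.}
Take $I=\mathbb N$. The sequence closes as soon as three consecutive entries among $x_2,x_3,\dots$ are monotone. The value is $x_2$ if they increase and $x_1$ if they decrease. Call this type $Z$. We show that it is $3$-linked. Let $P=\{a<b<c<d\}$.

At the empty state, $(a,d,c,b)$ closes with value $a$. So does any other first index, followed by the remaining ones in increasing order. At $(x_1)$, the orderings
\[
(a,d,c,b),\qquad (b,d,c,a),\qquad (c,b,a,d),\qquad (d,c,b,a)
\]
all close with value $x_1$.

Now let the state have length $k\ge2$. Every first index can lead to a closed state, by putting the other three in increasing order. It is therefore enough that one first index can lead to both values, or that all can lead to the same value. Call the state \emph{rising} if $k\ge3$ and $x_{k-1}<x_k$, and \emph{falling} if $k\ge3$ and $x_{k-1}>x_k$.
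\begin{itemize}
\item If it is not falling and $a<x_k$, then $(a,b,c,d)$ gives $x_2$ and $(a,d,c,b)$ gives $x_1$.
\item If it is not rising and $d>x_k$, then $(d,a,b,c)$ gives $x_2$ and $(d,c,b,a)$ gives $x_1$.
\item Otherwise it is rising with $a>x_k$, or falling with $d<x_k$. Every first index then closes it immediately, with the same value.
\end{itemize}
Hence $Z$ is $m$-linked for every $m\ge3$.
\end{proof}

Together with Corollary~\ref{cor:tasks}, this gives an exact threshold.

\begin{corollary}
All readable types of consensus number $m$ solve the same $n$-agent tasks if and only if $n\le2m$.
\end{corollary}

\begin{proof}
It remains to treat $n>2m$. Ask $2m+1$ designated agents to solve $2$-set agreement, and let the others output a constant. The type of Theorem~\ref{thm:sharp} solves this task. We show that $C_m$ does not.

Suppose it does. Three agents with registers can simulate the $2m+1$ agents by the Borowsky--Gafni simulation~\cite{BGLR01}. Each simulated input and each nontrivial choice is settled by \emph{safe agreement}. This is a consensus procedure whose result can be delayed only while a simulator is inside a bounded proposal phase. A simulator is inside at most one such phase at a time, and it advances the unblocked simulated agents in turn. It is enough to show that each safe agreement blocks at most $m$ simulated agents.

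For this purpose, implement $C_m$ with an atomic snapshot of announced updates and one consensus instance. An update announces its bit and then performs a read, discarding the result. A read takes a snapshot, in which it finds $k$ updates. It returns the initial state if $k=0$, and the dead state if $k>m$. Otherwise it proposes one of the updates found, and returns the bit of the elected update together with $k$. The agents that only read need not propose. Let each proposer publish the elected update before returning, and let a plain read that finds $1\le k\le m$ and no published result return the initial state.

To linearize, take the first time at which either a result is published or $m+1$ updates have been announced. Place all updates announced by then at that time, with the elected update first if there is one. Place later updates at their announcements and plain reads at their snapshots. No update returns before that first time. Only the first $m$ announced updates can propose, so at most $m$ agents wait on the consensus instance.

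Thus two crashed simulators block at most $2m$ simulated agents, and some simulated agent decides. Each simulator adopts such a decision. Three agents then solve $2$-set agreement with registers, which is impossible.
\end{proof}

\subsection{With wait-free progress}

In our construction, a call can remain in doubt forever while other calls return. This cannot be avoided in general. Separations between lock-free and wait-free implementations are known for other objects~\cite{ACHP18}, and the argument below is similar to the one for abortable consensus in~\cite{CHT17}. What we need here is a readable example.

\begin{theorem}\label{thm:waitfree}
For every $m\ge2$, some readable type of consensus number $m$ has no wait-free implementation for $m+1$ agents from registers and $m$-consensus objects.
\end{theorem}

\begin{proof}
Define a readable type with updates $\op{stop}$ and $\op{add}_{i,j}$, for $1\le i\le m$ and $j\ge0$. It remembers which updates have been used, and a repetition kills it. While running, it holds a vector $k\in\mathbb N^m$, initially zero. The update $\op{add}_{i,j}$ is \emph{enabled} if the object is running and $k_i=j$. In that case it increments $k_i$; otherwise it is only marked as used. The update $\op{stop}$ permanently replaces $k$ by its \emph{record}, the class of $k$ in $\mathbb Z^m/\mathbb Z(1,\dots,1)$.

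\emph{The type is $m$-linked.} It suffices to consider $m+1$ distinct unused updates at a running state. Two additions commute unless they are $\op{add}_{i,k_i}$ and $\op{add}_{i,k_i+1}$. Without a $\op{stop}$, the graph of links therefore contains the complement of a matching on at least three vertices, which is connected.

Suppose there is a $\op{stop}$. It commutes with every disabled addition. If there is such an addition $p'$, it is linked to each enabled addition $p$, since $(p,\op{stop},p')$ and $(p',p,\op{stop})$ lead to the same state. If all $m$ additions are enabled, together they add $(1,\dots,1)$. Placing $\op{stop}$ first or last then leads to the same state, so $\op{stop}$ is linked to every addition.

\emph{There is no wait-free implementation.} Suppose there is one. Agent $0$ calls $\op{stop}$, reads, and outputs the record. Agent $i\ge1$ calls $\op{add}_{i,0},\op{add}_{i,1},\dots$, reading after each call. If it sees a record, it outputs the record and halts. Call a configuration \emph{$v$-valent} if $v$ is the only possible output of agent $0$, and \emph{multivalent} if there are several. The initial configuration is multivalent, since agent $1$ may or may not finish an addition before agent $0$ starts.

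From a $v$-valent configuration, any agent running alone outputs $v$, or has already done so. All outputs agree, so we only need to check that an agent $i\ge1$ halts. If it did not, it would read running states with $k_i$ arbitrarily large, while the other agents have invoked a fixed number of additions. Letting agent $0$ finish sufficiently late would give a record different from $v$.

Write $C\cdot i$ for the result of one step of agent $i$ from $C$. There is a multivalent configuration $C$ such that $C'\cdot0$ is not multivalent for any $C'$ reached from $C$ without steps of agent $0$. Otherwise agent $0$ could take infinitely many steps without an output. Since $C$ is multivalent, the configurations $C'\cdot0$ do not all have the same valency. Hence there are such a $C'$ and an agent $c\ne0$ for which $C'\cdot0$ and $C'\cdot c\cdot0$ have different valencies.

The next steps of $0$ and $c$ at $C'$ must access the same object, since otherwise they commute. There are three cases.
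\begin{itemize}
\item It is a consensus object. Some agent cannot access it. Running alone, that agent cannot distinguish $C'\cdot0\cdot c$ from $C'\cdot c\cdot0$.
\item It is a register, and $0$ writes or $c$ reads. Then agent $0$, running alone, cannot distinguish $C'\cdot0$ from $C'\cdot c\cdot0$.
\item It is a register, $0$ reads and $c$ writes. Then agent $c$, running alone, cannot distinguish $C'\cdot0\cdot c$ from $C'\cdot c\cdot0$.
\end{itemize}
Each case is a contradiction. The product of this type with $C_m$ proves the theorem.
\end{proof}

\subsection{Without readability}

An object that is not readable can offer a choice of questions about its past, but answer only one. We use this to obtain additional power without raising the consensus number.

\begin{theorem}\label{thm:unreadable}
For every $m\ge2$, there is a deterministic type $X_m$ of consensus number $m$ that solves an $(m+2)$-agent task which no family of readable types of consensus number at most $m$ can solve. In particular, $X_m$ has no lock-free implementation for $m+2$ agents from $m$-consensus objects.
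\end{theorem}

\begin{proof}
The operations are $\op{move}_1,\dots,\op{move}_m$, $\op{close}$, and $\op{test}_1,\dots,\op{test}_m$. There are $m+2$ tickets: one for each move, one for $\op{close}$, and one shared by all tests. A test before $\op{close}$ returns $\bot$ and has no effect. Any other operation uses its ticket, and kills the object if the ticket was already used. An operation that kills the object, or finds it dead, returns $\bot$.

A live state consists of the used tickets and the sequence $s$ of operations that took effect up to and including $\op{close}$. We keep only the states reachable from the empty one. The first entry of $s$ is the \emph{winner}. The remaining responses are as follows.
\begin{itemize}
\item A move returns the winner, which may be the move itself.
\item $\op{close}$ returns \emph{late} if at least two moves precede it, and \emph{early} otherwise.
\item $\op{test}_j$ returns \emph{yes} if $s=(\op{move}_j,\op{close})$, and \emph{no} otherwise.
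\end{itemize}

\medskip\noindent\emph{The consensus number.}
The moves solve consensus among $m$ agents. Suppose a critical configuration for $m+1$ agents occurs at an $X_m$ object. No pending operation leaves the state unchanged, since an agent of the other team could not detect that step. So the object is live, and each pending operation needs a ticket.

If a ticket is needed twice or is already used, every ordering kills the object. Choose an agent in a team of size at least two, and let it go last. It receives $\bot$ and leaves the object dead whichever team goes first, a contradiction. If the tickets are distinct and unused and the object is closed, the operations commute, again a contradiction.

The only remaining case is the empty state, with all $m$ moves and $\op{close}$ pending. Let $x$ be the agent about to close. After all these operations, $x$ can obtain at most one answer other than $\bot$ from the object, by making its next access a test. After an ordering beginning with two moves, $x$ has received \emph{late} and every test would answer \emph{no}. So $x$ decides the same value when running alone after any such ordering. All movers are therefore on one team, and $x$ is on the other.

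Now let $\op{close}$ go first, followed by all moves, and run $x$ alone. If its next access to the object is $\op{test}_j$, choose $i\ne j$. Otherwise choose any $i$. Its run is identical after the ordering that begins $(\op{move}_i,\op{close})$ and continues with the other moves. This is a contradiction.

\medskip\noindent\emph{The task.}
The agents are $m$ movers, a closer $x$, and a tester $d$ with input $j\in\{1,\dots,m\}$. Each agent raises a flag, applies its operation to one initially empty object, and reads all flags. It outputs the response and the set of flags seen. For given participants, the task allows exactly the partial outputs that this algorithm can produce when only they take steps. Thus $X_m$ solves the task. Allowed outputs have the following properties.
\begin{itemize}
\item[(a)] All movers report the same winner. If it is $\op{close}$, then $x$ reports \emph{early}.
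\item[(b)] If a mover or $x$ sees only its own flag, then its operation is the winner.
\item[(c)] If $x$ reports \emph{early} and does not see the flag of $d$, then $d$ reports \emph{yes} exactly when the winner is $\op{move}_j$.
\end{itemize}

\medskip\noindent\emph{The impossibility.}
Suppose readable types of consensus number at most $m$ solve the task. Let $G$ consist of the movers and $x$. Color a $G$-completion of the initial configuration $0$ if the reported winner is $\op{close}$, and $1$ otherwise. By (b), both colors occur. Take $B,C_0,C_1$ from Lemma~\ref{lem:confusion}.

The output of any mover determines the color, so $B$ is exactly the set of movers. Hence $x$ has decided, with the same output in $C_0$ and $C_1$. By (a), it reports \emph{early}. It does not report the flag of $d$, who has not started.

Choose a $G$-completion of $C_1$ of color $1$, with winner $\op{move}_j$, and give $d$ input $j$. Let $H$ consist of the movers and $d$. Color the $H$-completions of $C_0$ and $C_1$ by whether the winner is $\op{move}_j$. By (a) and (c), the output of any one of these $m+1$ agents determines this color. Lemma~\ref{lem:confusion} then shows that only one color is reachable from each of $C_0$ and $C_1$.

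Thus $d$ always answers \emph{yes} from $C_1$, and never does so from $C_0$. But these configurations differ only in local states of movers, so $d$ gives the same answer when it runs alone. This is a contradiction. The last assertion follows from Lemma~\ref{lem:substitute}, since the readable type $C_m$ implements $m$-consensus objects.
\end{proof}

The \emph{set agreement power} of a family lists, for each $k$, the numbers of agents for which it solves $k$-set agreement. Delporte-Gallet, Fauconnier, Gafni and Kuznetsov~\cite{DFGK16} proposed it as a complete measure of deterministic objects, and~\cite{CHT18} refuted this for wait-free implementations. Our examples give a separation by a task.

\begin{corollary}
For every $m\ge3$, the families of deterministic types $\{Z,C_m\}$ and $\{Z,X_m\}$ have the same set agreement power, but do not solve the same $(m+2)$-agent tasks.
\end{corollary}

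\begin{proof}
We have excluded a critical configuration for $m+1$ agents at each of these three types. So both families have consensus number $m$. Using $Z$, both solve $k$-set agreement for every $k\ge2$ and every number of agents. Only the second solves the task of Theorem~\ref{thm:unreadable}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For deterministic readable objects, the consensus number $m$ determines lock-free implementability and wait-free task solvability for up to $2m$ agents. The chains behind common distributed knowledge serve two purposes here. They prevent tasks such as majority consensus from being solved. They also allow agents to reconcile two histories while leaving at most $m$ calls in doubt.

Several questions remain. Our construction uses unbounded memory and exhaustive search, and we do not know how efficient it can be made. It would be useful to characterize the readable types for which it can be made wait-free. Finally, Theorem~\ref{thm:sharp} leaves open whether a readable type of consensus number $2$ can solve $2$-set agreement among arbitrarily many agents.

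\end{document}
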